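# Optimal Individual Regret in Terms of an Effective Horizon for an Anchored Distributed Online ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study $N$ agents that receive private convex Lipschitz costs online and communicate over a connected graph of diameter $D$. We give an anchored alternating direction method of multipliers (ADMM) under which every agent has individual regret $\mathcal O(N\sqrt{DT_{\rm eff}})$. The effective horizon $T_{\rm eff}$ measures how quickly the costs change. It never exceeds the horizon $T$, and it can be logarithmic in $T$. The costs need not be smooth, and the algorithm knows neither $T$ nor $T_{\rm eff}$. On a given network, the regret grows as $\sqrt{\log T}$ for fixed costs. Perturbations of relative size $\sigma$ add a term $\sqrt{\sigma T}$, and a total variation $V$ adds a term $(TV)^{1/4}$. We prove matching lower bounds for deterministic protocols with local proximal oracles in high dimension.**

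***Index Terms*—ADMM, distributed online optimization, individual regret, lower bounds, nonsmooth optimization.**

## I. Introduction

In distributed online optimization, each agent commits to a state before it learns its own cost. Its *individual regret* evaluates these states on the costs of the whole network and compares them with a fixed state chosen in hindsight.

Akbari, Gharesifard, and Linder [1] approached this problem through the ADMM. On a graph with $N$ agents and $M$ edges, with subgradients bounded by $L$ and zero initialization, their main theorem bounds the individual regret against a minimizer $z^\star$ by
$$M(N+1)(L^2+|z^\star|^2)\sqrt T. \tag{1}$$
The best later bound known to us is due to Wan et al. [20]. It is $\mathcal O(NLR\gamma^{-1/4}\sqrt{T\log N})$, where $R$ bounds the norm of the comparator and $\gamma$ is the spectral gap of a gossip matrix. They show that it is nearly optimal in the worst case. Recent extensions treat delayed feedback [16] and compressed messages [22].

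All these bounds grow as $\sqrt T$ even if the costs never change. Yet the motivation for the ADMM in [1] is its $\mathcal O(1/T)$ rate on fixed nonsmooth problems, and (1) retains no trace of that rate. Two lines of work do exploit slow change. Optimistic gradient methods [8], [17], including their multiagent versions [14], need smooth costs or externally supplied predictions. Implicit methods [6] allow nonsmooth costs, but use the proximal map of the *total* cost, which no agent in a network can evaluate.

In this note, we improve the theorem of [1] without adding any assumption on the costs. Up to an absolute constant, the factor $M\sqrt T$ in (1) becomes $\sqrt{DT_{\rm eff}}$, where $D\le M$ and $T_{\rm eff}\le T$. The order of the new bound is never worse than that of [20], and it is smaller whenever $T_{\rm eff}=o(T)$. We also show that the dependence on $T_{\rm eff}$ is optimal for deterministic oracle protocols, with no logarithmic gap.

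Several ingredients are borrowed. Anchoring is due to Halpern [13]. Its residual was analyzed in [18], and it was applied to fixed distributed problems in [12]. Regularized multipliers appear in time-varying ADMM in [3]. We also use the auxiliary sequence of optimistic methods [8], [17], summation over a spanning tree [10], and the doubling trick [7]. The lower bounds build on the alternating chains of [2], [19] and on resisting oracles [15], [21]. Our contributions are a moving anchor whose strength is set by the observed change in the proximal maps, its analysis through $T_{\rm eff}$, and the matching online lower bounds.

### A. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\mathsf I$ for the identity, and $\operatorname{Lip}(f)$ for the least Lipschitz constant of $f$. Time intervals consist of integers. The letters $c$ and $C$, without subscripts, denote positive absolute constants, which we have not optimized.

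*Convex Analysis:* For convex $f:\mathbb R^d\to\mathbb R$, let $\operatorname{prox}_f(v)=\operatorname{argmin}_x\{f(x)+\frac12|x-v|^2\}$. We use three standard facts [4]:

- $v-\operatorname{prox}_f(v)$ is a subgradient of $f$ at $\operatorname{prox}_f(v)$;
- $2\operatorname{prox}_f-\mathsf I$ is nonexpansive;
- as $\eta\downarrow0$, $(v-\operatorname{prox}_{\eta f}(v))/\eta$ tends to the subgradient of $f$ at $v$ of least norm.

*Graph Theory:* The graph $\mathcal G=(\mathcal V,\mathcal E)$ is fixed, undirected, and connected, with $N\ge2$ vertices and diameter $D$. We fix a breadth-first spanning tree. Passing partial sums to the root and the total back, the agents all learn a sum of local values in $2D$ exchanges between neighbors. Sums started in different rounds can be pipelined.

## II. Problem Statement

In round $t$, agent $i$ chooses $z_i(t)\in\mathbb R^d$ and then receives a convex, $L_i$-Lipschitz cost $f_i^t:\mathbb R^d\to\mathbb R$, where $L_i>0$. It computes locally and exchanges one message with each neighbor before round $t+1$. Put
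$$\Lambda=\sum_iL_i,\qquad w_i=L_i/\Lambda,\qquad F^t=\sum_if_i^t .$$
The hypotheses of [1] give $L_i=L$ and $\Lambda=NL$. The individual regret of agent $j$ against $u\in\mathbb R^d$ is
$$\mathsf R^j(T,u)=\sum_{t=1}^T\big(F^t(z_j(t))-F^t(u)\big).$$

We compare the costs of two rounds through the pseudometric
$$\Delta(s,t)=\Big(\sum_iw_i\,\frac{\operatorname{Lip}(f_i^s-f_i^t)^2}{L_i^2}\Big)^{1/2}\in[0,2].$$
For an interval $I$, let $\operatorname{osc}(I)$ be the maximum of $\Delta(s,t)$ over $s,t\in I\cap[1,T]$.

*Definition 2.1:* The *local time scale* $\tau_t$ is the largest integer $b\in[D,D+t]$ such that
$$b\cdot\operatorname{osc}([t-b,t+b])\le2D. \tag{2}$$
The *effective horizon* is $T_{\rm eff}=\sum_{t=1}^TD/\tau_t$.

Since $b=D$ always satisfies (2), we have $T_{\rm eff}\le T$. For fixed costs, $\tau_t=D+t$ and $T_{\rm eff}\le D\log(1+T/D)$. These quantities enter only the analysis.

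## III. Anchored Distributed Online ADMM

### A. Consensus ADMM

For fixed costs $h_i$ and penalties $\beta_i$ proportional to $w_i$, consensus ADMM [5] keeps a common state $\xi$ and multipliers $\lambda_i$ that sum to zero. One step is
$$x_i=\operatorname*{argmin}_x\Big\{h_i(x)+\langle\lambda_i,x\rangle+\frac{\beta_i}2|x-\xi|^2\Big\}, \tag{3}$$
$$\xi^+=\sum_iw_ix_i,\qquad\lambda_i^+=\lambda_i+\beta_i(x_i-\xi^+).$$
We apply this step to *reference costs*, which are past costs that are replaced from time to time. We also pull $\xi$ toward an anchor $y$ that follows the actual costs. The pull strengthens when the actual costs depart from the references.

### B. The Online Algorithm

Rounds are grouped into *frames* of length $2D$. A *run* with parameter $\rho>0$ uses $\beta_i=L_i/\rho$ and proceeds as follows.

1) *Initialization:* Set $\xi_1=y_1=c_0=0$, $\lambda_{i,1}=0$, and $\alpha_1=\frac12$. The reference $h_i$ is the cost of agent $i$ in the first round of the run.

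2) *Frame $n\ge1$:*

a) Every agent chooses the state $\xi_n$ throughout the frame.

b) In the first round of the frame, agent $i$ solves (3) with $(\xi_n,\lambda_{i,n})$ and obtains $x_{i,n}$. In every round $t$ of the frame, it solves the same problem with $f_i^t$ in place of $h_i$ and obtains $x_i^t$.

c) With $t$ ranging over the frame, the agents compute on the tree
$$\bar x_n=\sum_iw_ix_{i,n},\qquad c_n=\frac1{2D}\sum_t\sum_iw_i(x_{i,n}-x_i^t),$$
$$\epsilon_n=\frac1\rho\max_t\Big(\sum_iw_i|x_{i,n}-x_i^t|^2\Big)^{1/2}.$$
They all know $\bar x_n$ by the end of frame $n$, and $c_n,\epsilon_n$ by the end of frame $n+1$.

d) At the end of the frame, they set
$$\alpha_n=\max\Big\{\frac{\alpha_{n-1}}{1+\alpha_{n-1}/4},\ \frac{\epsilon_{n-1}}4\Big\}\quad(n\ge2), \tag{4}$$
$$\begin{aligned}
\xi_{n+1}&=\bar x_n-\alpha_n(\xi_n-y_n),\\
\lambda_{i,n+1}&=(1-\alpha_n)\lambda_{i,n}+\beta_i(x_{i,n}-\bar x_n),\\
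y_{n+1}&=y_n-\tfrac14(\xi_n-\bar x_n+c_{n-1}).
\end{aligned}\tag{5}$$

e) If the values of $\alpha$ over the frames that used the current references sum to at least $1$, a *refresh* occurs: each $h_i$ becomes the cost of agent $i$ in the last round of frame $n$.

The full algorithm has one tuning parameter $R>0$. It performs runs $k=0,1,\dots$ in succession. Run $k$ uses $\rho=R\,2^{-k/2}$ and ends after the first frame $m$ with $\alpha_1+\dots+\alpha_m\ge2^k$.

## IV. Regret Bounds for the Anchored ADMM

*Theorem 4.1:* Let the $f_i^t$ be arbitrary convex, $L_i$-Lipschitz costs. For every $T\ge1$, $j\in\mathcal V$, and $u\in\mathbb R^d$, the algorithm satisfies
$$\mathsf R^j(T,u)\le C\Lambda\Big(R+\frac{|u|^2}R\Big)\sqrt{D\,T_{\rm eff}}.$$

To make the bound concrete, let $\omega:[0,\infty)\to[0,2]$ be concave and nondecreasing, and let $S\ge1$ be an integer with $T\ge SD$. A cost sequence belongs to $\mathcal F(S,\omega)$ if $[1,T]$ splits into at most $S$ intervals, on each of which $\Delta(s,t)\le\omega(|s-t|)$. Let $B$ be the largest integer in $[D,T]$ with $B\omega(B)\le2D$.

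*Corollary 4.2:* Let $|u|\le R$. On $\mathcal F(S,\omega)$,
$$\mathsf R^j(T,u)\le C\Lambda RD\sqrt{\frac TB+S\log\Big(1+\frac T{SD}\Big)}. \tag{6}$$
For any costs, with $V=\sum_{t<T}\Delta(t,t+1)$,
$$\mathsf R^j(T,u)\le C\Lambda R\Big(D^{3/4}(TV)^{1/4}+D\sqrt{\log(1+T/D)}\Big). \tag{7}$$

One algorithm therefore attains all the following rates. Section V gives a matching lower bound for each.

| Costs | Order of $\mathsf R^j/(\Lambda R)$ |
|---|---|
| Arbitrary | $\sqrt{DT}$ |
| $\Delta(s,t)\le\sigma\le2$ for all $s,t$ | $\sqrt{\sigma DT}+D\sqrt{\log(1+T/D)}$ |
| Total variation at most $V\le T/D$ | $D^{3/4}(TV)^{1/4}+D\sqrt{\log(1+T/D)}$ |
| Constant on each of $S$ intervals | $D\sqrt{S\log(1+T/(SD))}$ |
| Fixed | $D\sqrt{\log(1+T/D)}$ |

We compare these rates with earlier work before proving them. With $L_i=L$ and $R=L$, Theorem 4.1 gives $CN(L^2+|z^\star|^2)\sqrt{DT_{\rm eff}}$ in place of (1). Since $D=\mathcal O(\gamma^{-1/2}\log N)$ [9], the first row is at most of the order obtained in [20]. We use a spanning tree, which the message-passing setting of [1] permits, whereas [20] uses only a prescribed gossip matrix.

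The first row alone also follows from batched gradient descent on a tree, in the manner of [10], and we do not claim it as new. The replacement of $T$ by $T_{\rm eff}$, however, is out of reach for deterministic methods that evaluate one subgradient per agent and round, as in [20]. In high dimension, $NT$ subgradients of a fixed $L$-Lipschitz convex function can leave an error of $cLR/\sqrt{NT}$ [15]. Giving that function to every agent and averaging the states shows that such methods have regret at least $cLR\sqrt{NT}$ on some fixed costs.

The second row covers costs made of a large fixed nonsmooth penalty and a small changing data term. The penalties may be private and may differ between agents, unlike the common regularizer in [23].

We now turn to the proof. Lemmas 4.3–4.6 bound the regret of one run by the total anchoring weight. Lemmas 4.7 and 4.8 bound that weight by the effective horizon.

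Consider the first $m$ frames of a run, and put $A=\sum_{n=1}^m\alpha_n\ge\frac12$. Sums over $n$ run from $1$ to $m$. Quantities with larger indices are defined by continuing the recursion. Replacing every cost $f(z)$ by $f(\rho z)/\rho$ divides the states and the regret by $\rho$, and leaves $L_i$, $\Delta$, $\epsilon_n$, and $\alpha_n$ unchanged. *We therefore take $\rho=1$ in the lemmas.*

Equip $(\mathbb R^d)^N$ with the norm $\|\mathbf v\|^2=\sum_iw_i|v_i|^2$, and identify $z\in\mathbb R^d$ with $(z,\dots,z)$. Then $P\mathbf v=\sum_iw_iv_i$ is an orthogonal projection. For a tuple of costs $f$, define
$$J_f\mathbf v=\big(\operatorname{prox}_{f_i/L_i}(v_i)\big)_i,\qquad\Phi_f=\tfrac12\mathsf I+\tfrac12(2P-\mathsf I)(2J_f-\mathsf I).$$
This is the Douglas–Rachford form of the ADMM [11]. Since $2P-\mathsf I$ is an isometry, $\Phi_f-\alpha\mathsf I$ is $(1-\alpha)$-Lipschitz for $0\le\alpha\le\frac12$.

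Let $\Phi_n$ be the operator of the references $h$ used in frame $n$, and set $v_{i,n}=\xi_n-\lambda_{i,n}/L_i$. Then $\mathbf x_n=J_h\mathbf v_n$ and $\mathbf x^t=J_{f^t}\mathbf v_n$. Finally, write
$$r_n=\|\mathbf x_n-\xi_n\|,\quad q_n=\xi_n-\bar x_n,\quad g_n=q_n+c_n,\quad a_n=\xi_n-y_n.$$

*Lemma 4.3:*

(a) For all $\mathbf v$, $\|J_{f^s}\mathbf v-J_{f^t}\mathbf v\|\le\Delta(s,t)$. Consequently, $\alpha_n\le\frac12$, $|c_n|\le\epsilon_n\le4\alpha_{n+1}$, and $\sum_n\alpha_{n+1}\le A$.

(b) We have
$$\mathbf v_{n+1}=\Phi_n\mathbf v_n-\alpha_n(\mathbf v_n-y_n),\qquad\|\mathbf v_n-\Phi_n\mathbf v_n\|=r_n. \tag{8}$$

(c) We have $|q_n|\le\min\{1,r_n\}$, $|g_n|\le1$, and $\|\mathbf v_n-\xi_n\|\le2$.

*Proof:* (a) Let $x$ and $x'$ be the $i$th components of $J_{f^s}\mathbf v$ and $J_{f^t}\mathbf v$. Adding the strong convexity inequalities of the two proximal problems gives
$$L_i|x-x'|^2\le(f_i^t-f_i^s)(x)-(f_i^t-f_i^s)(x').$$
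Hence $|x-x'|\le\operatorname{Lip}(f_i^t-f_i^s)/L_i$, which proves the first claim. Thus $\epsilon_n\le2$, and (4) gives $\alpha_n\le\frac12$. The remaining claims follow from Jensen's inequality, from (4), and from $\alpha_{m+1}\le\alpha_1$.

(b) By (5), $\sum_i\lambda_{i,n}=0$ for all $n$, so $P\mathbf v_n=\xi_n$. Expanding the definition,
$$\Phi_n\mathbf v_n=\mathbf v_n+2\bar x_n-\xi_n-\mathbf x_n=\mathbf v_n-(2P-\mathsf I)(\xi_n-\mathbf x_n).$$
Together with (5), this yields (8).

(c) The Lipschitz property gives $\|\mathbf v-J_f\mathbf v\|\le1$. Now $q_n=P(\mathbf v_n-\mathbf x_n)=P(\xi_n-\mathbf x_n)$, and $g_n$ is the frame average of $P(\mathbf v_n-\mathbf x^t)$. This proves the first two bounds. The third follows by induction from
$$(\mathsf I-P)\mathbf v_{n+1}=(\mathsf I-P)(\mathbf v_n-\mathbf x_n)-\alpha_n(\mathsf I-P)\mathbf v_n.\qquad\blacksquare$$

*Lemma 4.4:* For every $u$,
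$$\sum_{t\in\text{frame }n}\big(F^t(\xi_n)-F^t(u)\big)\le2D\Lambda\big(\langle g_n,\xi_n-u\rangle+2r_n+2\epsilon_n\big).$$

*Proof:* The vector $p_i^t=L_i(v_{i,n}-x_i^t)$ is a subgradient of $f_i^t$ at $x_i^t$, and $|p_i^t|\le L_i$. Therefore
$$\begin{aligned}f_i^t(\xi_n)-f_i^t(u)&\le L_i|\xi_n-x_i^t|+\langle p_i^t,x_i^t-u\rangle\\&\le2L_i|\xi_n-x_i^t|+\langle p_i^t,\xi_n-u\rangle.\end{aligned}$$
We have $\sum_iL_i|\xi_n-x_i^t|\le\Lambda\|\xi_n-\mathbf x^t\|\le\Lambda(r_n+\epsilon_n)$, and the frame average of $\sum_ip_i^t$ is $\Lambda g_n$. Sum over $i$ and $t$. ■

The next lemma bounds the sum of the residuals themselves, rather than of their squares. Its potential is chosen so that abrupt increases of $\alpha_n$ cost nothing.

*Lemma 4.5:* $\sum_nr_n\le28A+5\sum_n\alpha_n|a_n|$.

*Proof:* Define
$$\delta_n=\|\mathbf v_{n+1}-\mathbf v_n\|,\quad W_n=\frac{\delta_n}{\alpha_n},\quad X_n=\|\mathbf v_n-y_n\|,\quad U_n=\max\{W_n,X_n\}.$$
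By (8), $r_n\le\delta_n+\alpha_nX_n$. Hence $Y_n=|y_{n+1}-y_n|$ satisfies
$$Y_n\le\tfrac14(\delta_n+\alpha_nX_n)+\alpha_n. \tag{9}$$
Let $\chi_n=1$ if frame $n$ ends with a refresh, and $\chi_n=0$ otherwise. New references come from frame $n$, so $\|\Phi_{n+1}\mathbf v_n-\Phi_n\mathbf v_n\|\le\chi_n\epsilon_n$. With $G=\Phi_{n+1}-\alpha_{n+1}\mathsf I$, (8) gives
$$\begin{aligned}\mathbf v_{n+2}-\mathbf v_{n+1}={}&G\mathbf v_{n+1}-G\mathbf v_n+\Phi_{n+1}\mathbf v_n-\Phi_n\mathbf v_n\\&+\alpha_{n+1}(y_{n+1}-y_n)+(\alpha_n-\alpha_{n+1})(\mathbf v_n-y_n).\end{aligned}$$
Take norms, divide by $\alpha_{n+1}$, and put $\theta=\alpha_n/\alpha_{n+1}$:
$$W_{n+1}\le\theta W_n+|1-\theta|X_n-\delta_n+Y_n+4\chi_n.$$
If $\theta\le1$, the first two terms total at most $U_n$. Otherwise, $1<\theta\le1+\alpha_n/4$ by (4), and they total at most $U_n+\frac14(\delta_n+\alpha_nX_n)$. Using (9),
$$W_{n+1}\le U_n-\tfrac12\delta_n+\tfrac12\alpha_nX_n+\alpha_n+4\chi_n.$$
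Also, $X_{n+1}\le X_n+\delta_n+Y_n$. By (9), this gives
$$X_{n+1}\le\big[(1-\tfrac74\alpha_n)X_n+\tfrac74\alpha_nW_n\big]-\tfrac12\delta_n+2\alpha_nX_n+\alpha_n.$$
The bracket is a convex combination, so it is at most $U_n$. Thus
$$U_{n+1}\le U_n-\tfrac12\delta_n+2\alpha_nX_n+\alpha_n+4\chi_n.$$
We have $X_1=0$ and $\delta_1=r_1\le1$, so $U_1\le2$. The refresh rule gives $\sum_n\chi_n\le A$. Summing,
$$\sum_nr_n\le\sum_n(\delta_n+\alpha_nX_n)\le4+10A+5\sum_n\alpha_nX_n.$$
Finally, $X_n\le|a_n|+2$ and $4\le8A$. ■

The next lemma supplies a negative quadratic term in $a_n$, which will absorb the linear term above.

*Lemma 4.6:* For every $u$,
$$\sum_n\langle g_n,\xi_n-u\rangle\le2|u|^2+27A+\frac12\sum_nr_n+\sum_n\alpha_n\Big(8|a_n|-\frac13|a_n|^2\Big).$$

*Proof:* Let $\hat y_n=-\frac14\sum_{k<n}g_k$. By (5), $y_n=\hat y_n+\frac14c_{n-1}$, so
$$\langle g_n,\xi_n-u\rangle=\langle g_n,\hat y_n-u\rangle+\tfrac14\langle g_n,c_{n-1}\rangle+\langle q_n,a_n\rangle+\langle c_n,a_n\rangle. \tag{10}$$
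For the first term, telescope $|\hat y_n-u|^2$ as in [24], and use $|g_n|^2\le|g_n|\le r_n+\epsilon_n$:
$$\sum_n\langle g_n,\hat y_n-u\rangle\le2|u|^2+\tfrac18\sum_n|g_n|^2\le2|u|^2+\tfrac18\sum_nr_n+\tfrac12A.$$
The second term of (10) is at most $\alpha_n$.

For the third term, (5) gives
$$a_{n+1}=(1-\alpha_n)a_n-\tfrac34q_n+\tfrac14c_{n-1}. \tag{11}$$
With $a'=a_n-\frac34q_n$, this reads
$$a_{n+1}=(1-\alpha_n)a'+\alpha_n\Big(\frac{c_{n-1}}{4\alpha_n}-\frac34q_n\Big),$$
and the vector in the last parentheses has norm at most $\frac74$. Convexity and $|a'|^2\ge\frac12|a_n|^2-\frac9{16}$ yield
$$|a_{n+1}|^2\le|a'|^2-\tfrac12\alpha_n|a_n|^2+4\alpha_n.$$
Expand $|a'|^2$, use $|q_n|^2\le r_n$, and sum from $a_1=0$:
$$\sum_n\langle q_n,a_n\rangle\le-\tfrac23|a_{m+1}|^2+\tfrac38\sum_nr_n-\tfrac13\sum_n\alpha_n|a_n|^2+3A.$$

For the fourth term, (11) implies $|a_n|\le2|a_{n+1}|+\frac52$. Since $|c_n|\le4\alpha_{n+1}$,
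$$\sum_n\langle c_n,a_n\rangle\le8\sum_n\alpha_n|a_n|+4|a_{m+1}|+10A.$$
Add the four estimates, and use $4x-\frac23x^2\le6\le12A$. ■

For an interval $I\subseteq[1,T]$, put $H(I)=\sum_{t\in I}1/\tau_t$. Let $H=H([1,T])=T_{\rm eff}/D$.

*Lemma 4.7:* We have $|\tau_{t+1}-\tau_t|\le1$. Moreover, for all $s,t\in I$,
$$\tau_s\le e^{H(I)}\tau_t,\qquad\operatorname{osc}(I)\le\frac{2D}{\tau_t}e^{3H(I)}.$$

*Proof:* If $\tau_t>D$, then $b=\tau_t-1$ is admissible in Definition 2.1 at $t\pm1$, because its window lies inside the window at $t$. This proves the first claim. It follows that $\tau_{t\pm1}\le\tau_te^{1/\tau_t}$, and iterating proves the second.

Set $t_0=\min I$ and $t_{k+1}=t_k+\tau_{t_k}$, and let $t_q$ be the last of these points in $I$. For $k<q$, the interval $[t_k,t_{k+1}-1]$ has $\tau_{t_k}$ rounds, on which $\tau\le2\tau_{t_k}$. Hence $q\le2H(I)$.

The $q+1$ intervals $[t_k,t_{k+1}]\cap I$ cover $I$, and consecutive ones intersect. By (2), each has oscillation at most $2D/\tau_{t_k}\le2De^{H(I)}/\tau_t$. The triangle inequality and $1+2H(I)\le e^{2H(I)}$ finish the proof. ■

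*Lemma 4.8:* If the $m$ frames lie in $[1,T]$, then $A\le6+61H$.

*Proof:* Cut the frames into *periods* after each refresh. If there are $p^\ast$ refreshes, then $A\le\frac32p^\ast+1$. Let $n_p$ be the first frame of period $p$, and let $s_p$ be the round that supplied its references. For $p\le p^\ast$, put
$$I_p=[s_p,s_{p+1}],\qquad H_p=H(I_p),\qquad o_p=\tfrac14\operatorname{osc}(I_p).$$
The interval $I_p$ contains period $p$, and $\sum_pH_p\le2H$.

By Lemma 4.3(a), $\epsilon_n/4\le o_p$ during period $p$. Induction on (4) gives
$$\alpha_n\le\max\Big\{\alpha_{n_p}\prod_{k=n_p}^{n-1}\Big(1+\frac{\alpha_k}4\Big)^{-1},\ o_p\Big\},\qquad n_p\le n\le n_{p+1}. \tag{12}$$
The values of $\alpha$ in the period sum to at least $1$, so $\alpha_{n_{p+1}}\le\max\{\frac45\alpha_{n_p},o_p\}$. Define $\psi_p=2\alpha_{n_p}\tau_{s_p}/D$ and $\Psi_p=\log\max\{\psi_p,1\}$. Lemma 4.7 yields
$$\psi_{p+1}\le e^{3H_p}\max\{\tfrac45\psi_p,1\}. \tag{13}$$
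We claim that
$$\log\tfrac54\le\Psi_p-\Psi_{p+1}+4H_p. \tag{14}$$
If $\psi_p\ge\frac54$, this follows directly from (13).

If $\psi_p<\frac54$, then (13) gives $\Psi_{p+1}\le3H_p$. By (12) and Lemma 4.7, every frame $n$ of the period satisfies $\alpha_n\le\frac58e^{3H_p}D/\tau_t$ for all $t\in I_p$. Average this over the $2D$ rounds of frame $n$, and sum over the period, to get $1\le\frac5{16}e^{3H_p}H_p$. This forces $H_p>\frac12>\log\frac54$, and (14) follows again.

Finally, $\tau_1\le2D$ gives $\Psi_1=\log(\tau_{s_1}/D)\le\log2+H$. Summing (14), we obtain $p^\ast\log\frac54\le\log2+9H$, which implies the claim. ■

*Proof (Theorem 4.1):* By Lemmas 4.4–4.6, the regret in the first $m$ frames of a run with $\rho=1$ is at most
$$2D\Lambda\Big[2|u|^2+\sum_n\alpha_n\Big(105+\frac{41}2|a_n|-\frac13|a_n|^2\Big)\Big]\le2D\Lambda\big(2|u|^2+421A\big).$$
For general $\rho$, the bound becomes $D\Lambda(4|u|^2/\rho+842\rho A)$.

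Suppose that $T\ge D$. Then $H\ge\frac12$, since $\tau_t\le2D$ for $t\le D$. Let run $K$ contain round $T$. Complete the last frame with zero costs, which does not affect the regret. In run $k$ we have $A\le2^k+\frac12\le\frac32\,2^k$, so
$$\mathsf R^j(T,u)\le D\Lambda\Big(\frac{4|u|^2}R+1263R\Big)\sum_{k=0}^K2^{k/2}.$$
If $K\ge1$, run $K-1$ was completed within $[1,T]$, and Lemma 4.8 gives $2^{K-1}\le6+61H$. In all cases, $2^K\le146H$. The last sum is therefore at most $42\sqrt H$, and $D\sqrt H=\sqrt{DT_{\rm eff}}$.

If $T<D$, all states are zero and $T_{\rm eff}\ge T/2$. The regret is then at most $\Lambda|u|T\le\Lambda|u|\sqrt{2DT_{\rm eff}}$, and $2|u|\le R+|u|^2/R$. ■

*Proof (Corollary 4.2):* It suffices to bound $H$. For (6), let $k$ be the distance from $t$ to the nearer endpoint of its interval. Then $b=\min\{k,\lfloor B/2\rfloor\}$ satisfies (2) and $b\le t$. Hence $\tau_t\ge\max\{D,b\}$, and
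$$\frac1{\tau_t}\le\frac2{D+k}+\frac4B.$$
Over an interval of length $n$, the first terms sum to at most $8\log(1+n/D)$. By concavity, $H\le4T/B+8S\log(1+T/(SD))$.

For (7), the rounds with $\tau_t=D+t$ contribute at most $\log(1+T/D)$ to $H$. At any other round, (2) fails for every integer $b>\tau_t$, so the variation within $[t-b,t+b]$ exceeds $2D/b$. Each pair $(s,s+1)$ lies in at most $2b$ such windows. Thus at most $b^2V/D$ of these rounds have $\tau_t<b$.

The $k$th smallest value $\tau$ among these rounds therefore satisfies $k\le(\tau+1)^2V/D\le4\tau^2V/D$. Summing $1/\tau\le2\sqrt{V/(Dk)}$ gives $H\le\log(1+T/D)+4\sqrt{TV/D}$. ■

*Remark 4.9 (Computation Load):* Each agent solves one proximal problem per round and one more per frame. It stores one reference cost and a constant number of vectors, in addition to the sums in transit. In each direction, a tree edge carries one scalar per round and two vectors per frame. The agents need to know $D$, $\Lambda$, their own $L_i$, and their position in the tree.

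## V. Lower Bounds

An *oracle protocol* is a deterministic algorithm in the model of Section II whose agents access their costs through at most $Q$ queries each per round. A query names a cost $f$ already revealed to the agent, a point $v$, and some $\eta>0$. It returns $f(v)$, the subgradient of least norm at $v$, and $\operatorname{prox}_{\eta f}(v)$. The finite budget $Q$ is arbitrary, and memory and message lengths are unrestricted. Our algorithm and that of [1] are oracle protocols.

Call the network *$\kappa$-separated*, for $0<\kappa\le1$, if there are sets $\mathcal V_0,\mathcal V_1$ at graph distance $\ell\ge\kappa D$ with $\sum_{i\in\mathcal V_b}L_i\ge\kappa\Lambda$ for $b=0,1$. With equal $L_i$, this holds with constant $\kappa$ for paths, cycles, complete graphs, and grids of fixed dimension. On *every* graph, it holds with $\kappa=\frac13$ when two agents at distance $D$ each have $L_i\ge\Lambda/3$.

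*Theorem 5.1:* Consider an oracle protocol on a $\kappa$-separated network, with $T\ge D$ and $d\ge(Q+10)NT$. In each of the following cases, there are convex $L_i$-Lipschitz costs, and a minimizer $z^\star$ of $\sum_tF^t$ with $|z^\star|\le R$, for which the stated bound holds for every agent $j$.

(a) Let $(\pi_t)_{t\le T}$ be the local time scales of any cost sequence. The costs can be chosen with $\tau_t\ge\lfloor\pi_t/2\rfloor$ for all $t$, and
$$\mathsf R^j(T,z^\star)\ge c\kappa^2\Lambda R\sqrt{D\sum_tD/\pi_t}.$$

(b) If $T\ge SD$, the costs can be chosen in $\mathcal F(S,\omega)$, with
$$\mathsf R^j(T,z^\star)\ge c\kappa^2\Lambda RD\sqrt{\frac TB+S\log\Big(1+\frac T{SD}\Big)}.$$

Part (a) shows that Theorem 4.1 is tight for every pattern of time scales, up to constant factors in the pattern. Part (b) matches (6). It also matches (7) for $V\le T/D$, by taking $S=1$ and $\omega(x)=\min\{2,xV/T\}$.

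For the proof, divide time into *stages* of $\ell$ rounds. In stage $s$, the set $\mathcal V_{s\bmod2}$ is *active* and the other set is *passive*.

The costs are written in coordinates along finitely many orthonormal *directions*, to be chosen later. Each direction has a positive integer *level*. A *link of level $s$* is an affine function of the coordinates of levels $s-1$ and $s$. A *design* specifies the costs in these coordinates, subject to three rules:

1) Agents outside $\mathcal V_0\cup\mathcal V_1$ have zero costs.
2) Each cost in $\mathcal V_b$ is a nonnegative combination of Euclidean norms of vectors of links whose levels have parity $b$.
3) A link of level $s$ with a nonzero constant term occurs only in costs revealed in stage $s$ or later.

*Lemma 5.2:* For a design with at most $9T$ directions, the directions can be chosen so that every state in stage $s$ is orthogonal to all directions of level greater than $s$.

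*Proof:* Let $f$ be a cost in $\mathcal V_b$ revealed by stage $s$. Obtain $f^{[s]}$ by deleting its links of level greater than $s$. Let $s'\in\{s-1,s\}$ have parity $b$, and let $Z$ be the span of the directions of level greater than $s'$.

The deleted links have level at least $s'+2$ and no constant term, so they vanish on $Z^\perp$. Thus $f\ge f^{[s]}$, with equality on $Z^\perp$. Moreover, $f^{[s]}$ is invariant under translations in $Z$. For $v\in Z^\perp$, the point $\operatorname{prox}_{\eta f^{[s]}}(v)$ therefore lies in $Z^\perp$ and equals $\operatorname{prox}_{\eta f}(v)$. Letting $\eta\downarrow0$ shows that the subgradients of least norm agree as well. Hence $f$ and $f^{[s]}$ give the same answer to every query in $Z^\perp$.

Now simulate the protocol, answering queries in stage $s$ from $f^{[s]}$. Suppose that the earlier stages have been simulated and the directions of level below $s$ are fixed. Answers to the passive set involve only these directions. Its queries in stage $s$ do not depend on the answers given to the active set in that stage, because the two sets are $\ell$ hops apart. We can therefore compute the passive queries first.

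Choose the directions of level $s$ orthogonal to these queries, to all queries and states of earlier stages, and to all earlier directions. Then complete the stage. After round $T$, choose any remaining directions orthogonal to all queries, states, and earlier directions. There are at most $(Q+1)NT$ queries and states, so the dimension suffices.

Every query now lies in its subspace $Z^\perp$. The simulation is therefore the true execution on the resulting costs. ■

*Lemma 5.3:* If $T\ge SD$, there are costs that are constant on each of $S$ intervals, with a minimizer of norm $R$, such that
$$\mathsf R^j(T,z^\star)\ge c\kappa^2\Lambda RD\sqrt{S\log(1+T/(SD))}\quad\text{for all }j.$$

*Proof:* Let $K=\lfloor\log_2(1+T/(S\ell))\rfloor\ge1$. For $p=1,\dots,S$, interval $p$ consists of the $2^K-1$ stages that follow stage $s_p=(p-1)(2^K-1)$. Extend the last interval to round $T$.

For $1\le k\le K$ and $1\le l\le2^k$, introduce a coordinate $\zeta_{p,k,l}$ and a link $\zeta_{p,k,l}-\zeta_{p,k,l-1}$, both of level $s_p+l$. Here $\zeta_{p,k,0}$ stands for the constant $\nu_k=R/\sqrt{SK2^k}$. There are at most $2T$ directions.

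Let $\phi_p^b$ be the vector of links with first index $p$ and level of parity $b$. During interval $p$, give agent $i\in\mathcal V_b$ the cost $\frac12L_i|\phi_p^b|$. Links of equal parity involve disjoint coordinates, so this cost is $L_i/\sqrt2$-Lipschitz. All costs are nonnegative and vanish at the point $z^\star$ with coordinates $\zeta_{p,k,l}=\nu_k$, whose norm is $R$.

Apply Lemma 5.2. In the stages $s_p+l$ with $2^{k-1}\le l<2^k$, every state has $\zeta_{p,k,2^k}=0$. The $2^k$ links of chain $(p,k)$ then sum to $-\nu_k$, so
$$|\phi_p^0|+|\phi_p^1|\ge\nu_k2^{-k/2}=\frac R{2^k\sqrt{SK}}.$$
These $2^{k-1}\ell$ rounds contribute at least $\kappa\Lambda\ell R/(4\sqrt{SK})$ to the regret. Summing over $p$ and $k$ gives $\frac14\kappa\Lambda\ell R\sqrt{SK}$, and $\kappa D\le\ell\le D$. ■

*Lemma 5.4:* Let $E_1,\dots,E_K\subseteq[1,3T]$ be disjoint intervals, called epochs, each a union of stages. For $t\le T$, let $0\le\mu_t\le\ell/(4|E_k|)$ if $t\in E_k$, and $\mu_t=0$ outside the epochs. There are costs with a minimizer of norm $R$ such that
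$$\mathsf R^j(T,z^\star)\ge\frac{\kappa\Lambda R}{\sqrt{2K}}\sum_{t\le T}\mu_t\quad\text{for all }j.$$
They satisfy $\Delta(s,t)\le\mu_s+\mu_t$ for all $s,t$, and $\Delta(s,t)\le|\mu_s-\mu_t|$ within an epoch.

*Proof:* Let $E_k$ consist of $m_k-1$ stages, starting with stage $s_k$. Introduce a coordinate $\zeta_{k,0}$ of level $s_k$, and coordinates $\zeta_{k,l}$ of level $s_k+l-1$ for $1\le l\le m_k$. There are at most $9T$ of them. Define links of level $s_k+l-1$ by
$$\phi_{k,1}=\zeta_{k,1}-\frac{\zeta_{k,0}}{\sqrt{m_k}},\qquad\phi_{k,l}=\zeta_{k,l}-\zeta_{k,l-1}\quad(l\ge2).$$
Let $\phi^b$ collect all those with level of parity $b$, and put $\nu=R/\sqrt{2K}$.

In every round, agent $i\in\mathcal V_b$ has the cost $\frac12L_i|\phi^b|$. When $t\in E_k$ and $s_k$ has parity $b$, we add $L_i\mu_t|\zeta_{k,0}-\nu|$, which uses a link of level $s_k$. This is a design. Since $\mu_t\le1/(2m_k)\le\frac14$ on $E_k$, the costs are $L_i$-Lipschitz. The bounds on $\Delta$ are immediate. All costs are nonnegative and vanish at the point with $\zeta_{k,0}=\nu$ and $\zeta_{k,l}=\nu/\sqrt{m_k}$, whose norm is $R$.

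By Lemma 5.2, every state in $E_k$ has $\zeta_{k,m_k}=0$. Hence $\sum_l\phi_{k,l}=-\zeta_{k,0}/\sqrt{m_k}$, and $|\phi^0|+|\phi^1|\ge|\zeta_{k,0}|/m_k$. At that state,
$$F^t\ge\kappa\Lambda\Big(\frac{|\zeta_{k,0}|}{2m_k}+\mu_t|\zeta_{k,0}-\nu|\Big)\ge\kappa\Lambda\mu_t\nu.$$
Sum over $t$. ■

*Proof (Theorem 5.1):* (a) Put $H^\pi=\sum_t1/\pi_t\ge\frac12$. Cover $[1,T]$ by consecutive epochs, where the epoch that starts at round $s$ has length $\ell\lceil\pi_s/(2\ell)\rceil\in[\pi_s/2,\pi_s]$. The last epoch ends by round $3T$.

For $t\le T$ in this epoch, Lemma 4.7 gives $\pi_s/2-\ell\le\pi_t\le2\pi_s$. Since $\ell\le\pi_t$, we also have $\pi_t\ge\pi_s/4$. Every epoch but the last contributes at least $\frac14$ to $H^\pi$, so $K\le1+4H^\pi\le6H^\pi$.

Lemma 5.4 applies with $\mu_t=\ell/(16\pi_t)$ and gives regret at least $c\kappa\Lambda R\ell\sqrt{H^\pi}$. On the window of radius $b=\lfloor\pi_t/2\rfloor$ about $t$, we have $\mu\le\ell/(8\pi_t)$. Thus (2) holds, and $\tau_t\ge b$.

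(b) Lemma 5.3 gives the term involving $S$, which dominates if $B=T$. It remains to force regret $c\kappa^2\Lambda RD\sqrt{T/B}$ when $B<T$.

Take $K=\lfloor T/n\rfloor\ge T/(2B)$ consecutive epochs of length $n=\ell\lfloor B/\ell\rfloor\in(B/2,B]$. For $t$ in an epoch, let $d_t$ be its distance to the nearest integer outside that epoch, and set
$$\mu_t=\frac\kappa8\omega(d_t)\le\frac{\kappa D}{4B}\le\frac\ell{4n}.$$
The costs of Lemma 5.4 then satisfy $\Delta(s,t)\le\omega(|s-t|)$. Within an epoch, this follows from the monotonicity and subadditivity of $\omega$. For all other pairs, both $\mu_s$ and $\mu_t$ are at most $\omega(|s-t|)/8$.

By concavity and the maximality of $B$,
$$\omega(d_t)\ge\frac{d_t\,\omega(B+1)}{B+1}\ge\frac{Dd_t}{2B^2}.$$
The values $d_t$ in an epoch sum to at least $n^2/4\ge B^2/16$. Hence $\sum_t\mu_t\ge K\kappa D/256$, and Lemma 5.4 gives regret at least $\kappa^2\Lambda RD\sqrt{T/B}/512$. ■

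## VI. Conclusion and Future Work

With an adaptive anchor, a distributed online ADMM has individual regret $\mathcal O(\Lambda R\sqrt{DT_{\rm eff}})$ for arbitrary convex Lipschitz costs. This single bound connects the $\sqrt T$ behavior in [1] with the fast offline behavior of the ADMM. It is optimal up to constants for deterministic oracle protocols on separated networks in high dimension.

Several questions remain. The lower bounds do not cover randomized protocols, low dimensions, or agents that can transmit entire cost functions. The distance $\Delta$ treats even a small displacement of a kink as a large change, so weaker distances may identify further easy sequences. It would also be useful to obtain the effective-horizon bound on time-varying graphs, where no fixed spanning tree is available.
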